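# An Exponential Gap between the MDM and SMO Algorithms for Large Penalties on Non-Separable Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMO trains a soft margin SVM with penalty $C$, while the GSK and MDM algorithms obtain the same weight vector from the nearest points of two suitably reduced convex hulls. SMO and MDM are often regarded as essentially one algorithm. We show that their costs are exponentially far apart as $C$ grows. On every fixed non-separable sample in which no pattern carries both labels, and at any fixed small accuracy, MDM needs $O(\log C)$ iterations from any start, whereas SMO needs $\Theta(C)$ from its usual start at zero. GSK needs $O(C^2)$. From its worst start it attains this order on almost every such sample with dimension $d\ge2$, more than $d$ patterns per class and a nonzero optimal weight. We also show that the gap between MDM and SMO does not rely on huge constants. For any given $C$, after a Gaussian perturbation of arbitrary bounded patterns, with high probability either the sample is separable or the constants in the MDM upper bound and the SMO lower bound are polynomially bounded, independently of $C$.

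## 1 Introduction

Consider a sample $(X_i,y_i)$, $i=1,\dots,N$, with patterns $X_i\in\mathbb R^d$, labels $y_i=\pm1$, nonempty classes $\mathcal I_\pm$ and diameter $D=\max_{i,j}\|X_i-X_j\|>0$. We call it *non-separable* if the convex hulls of the two classes meet. For $\alpha\in\mathbb R^N$ put $W(\alpha)=\sum_i\alpha_iy_iX_i$ and $s(\alpha)=\frac12\sum_i\alpha_i$. The dual of the SVM with penalty $C$ is

$$\min\ F(\alpha)=\tfrac12\|W(\alpha)\|^2-2s(\alpha)\quad\text{over}\quad \mathcal A_C=\Big\{\alpha:\ 0\le\alpha_i\le C,\ \sum_iy_i\alpha_i=0\Big\}.\tag{1}$$

All its minimizers $\alpha^*$ have the same $W^*=W(\alpha^*)$ and the same $s^*=s(\alpha^*)$. Fixing the coefficient sum of each class at $s$ turns (1) into

$$\min\ \tfrac12\|W(\alpha)\|^2\quad\text{over}\quad\mathcal A_{C,s}=\{\alpha\in\mathcal A_C:\ s(\alpha)=s\}.\tag{2}$$

After dividing $\alpha$ by $s$, this is the Nearest Point Problem (NPP) for the reduced convex hulls with coefficient bound $C/s$, or equivalently the $\nu$-SVM dual [2,3]. For $s=s^*$, problems (1) and (2) have the same minimizers. SMO is the standard method for (1), and (2) can be solved by the reduced hull versions of GSK [4] and MDM [3,5].

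López and Dorronsoro [1] proved the convergence of all three algorithms on separable samples by one argument, and proposed the non-separable case as the next goal. Their framework reflects the view that SMO and MDM are essentially equivalent [6,7]. Indeed, MDM is just SMO with both updated patterns taken from one class.

Convergence of SMO for soft margins is known [8,9]. The classical linear rate [10] is asymptotic and assumes a positive definite kernel matrix, which a non-separable sample never has. For singular matrices, List and Simon [11] obtain $O(1/\varepsilon)$ bounds for suitably implemented methods. For unreduced hulls, MDM converges linearly [12], and Lacoste-Julien and Jaggi [13] bound its rate through the shape of the polytope alone, with a factorial loss for clipped steps. Kao et al. [14] documented and analysed the slowdown of decomposition methods for linear SVMs at large $C$.

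We show that non-separable samples split the three algorithms apart. To approximate $W^*$, MDM needs $O(\log C)$ iterations on (2) with $s=s^*$. SMO, started at zero, needs $\Theta(C)$ if no pattern carries both labels. GSK needs $O(C^2)$, which is sharp for the worst start under the generic conditions of Theorem 3. The advantage of MDM does not come from knowing $s^*$, since a search over $s$ costs only another logarithm. Theorem 4 shows that on perturbed non-separable samples the comparison is between a count polynomial in $N$, $d$ and $\log C$ and one exponential in $\log C$.

The argument has three steps: 1) we bound the progress made in any $2N+1$ consecutive iterations, clipped or not; 2) we use an error bound for (2) whose constant does not involve $C$; 3) we estimate this constant on perturbed samples by conditioning on the SVM solution. The first step is a quantitative form of the counting argument in [9]. The second uses Hoffman's lemma [15], a familiar source of linear rates [16]. The third follows the strategy of Spielman and Teng for linear programs [17], which Anagnostides and Sandholm applied to error bounds for matrix games [18]. The difficulty here is that $s^*$ depends on the data, and for large $C$ the reduced hulls nearly touch however the data are perturbed.

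Section 2 describes the algorithms, Section 3 contains the proofs, and Section 4 discusses their scope.

## 2 Algorithms for the Soft Margin NPP and SVM

Write $W^t=W(\alpha^t)$, $s^t=s(\alpha^t)$ and $G^t_i=W^t\cdot X_i-y_i$, so that $G_i^t$ is the derivative of $F$ with respect to $y_i\alpha_i$. The indices for which $y_i\alpha_i$ can increase, and those for which it can decrease, form the sets

$$\mathcal I_L=\{i\in\mathcal I_+:\alpha_i<C\}\cup\{i\in\mathcal I_-:\alpha_i>0\},\qquad \mathcal I_U=\{i\in\mathcal I_+:\alpha_i>0\}\cup\{i\in\mathcal I_-:\alpha_i<C\}.$$

SMO starts at $\alpha^0=0$ and selects $L\in\mathcal I_L$, $U\in\mathcal I_U$ with the largest violation $\Delta^t=G^t_U-G^t_L$. MDM starts anywhere in $\mathcal A_{C,s}$ and does the same subject to $y_L=y_U$. To treat them together, we say that SMO has one *group*, the whole sample, and that MDM has two, the classes.

Both algorithms add $\lambda^t$ to $y_L\alpha_L$ and subtract it from $y_U\alpha_U$, so that $W^{t+1}=W^t+\lambda^t(X_L-X_U)$. The step is $\lambda^t=\Delta^t/\|X_U-X_L\|^2$ if this is feasible. Otherwise it is *clipped* at the largest feasible value. In both cases

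$$F(\alpha^t)-F(\alpha^{t+1})=\lambda^t\Delta^t-\tfrac12(\lambda^t)^2\|X_U-X_L\|^2\ge\tfrac12\lambda^t\Delta^t.\tag{3}$$

If no pair has a positive violation, we set $\Delta^t=0$ and the sequence stays constant.

GSK also works in $\mathcal A_{C,s}$. For each class it forms a target $v$ from $\alpha^t$ by replacing the coefficients of that class with a vertex of $\{\beta:0\le\beta_i\le C,\ \sum_i\beta_i=s\}$, chosen to maximize $W^t\cdot(W^t-W(v))$. It takes the class for which this quantity is larger, calls the quantity $\Delta^t$, and moves to the best point $\alpha^t+\lambda^t(v-\alpha^t)$ with $0\le\lambda^t\le1$.

For a separable sample and $C=\infty$, these are the three algorithms of [1], up to scale. Except in Corollary 2, $C$ is finite. Arithmetic is exact and ties are broken arbitrarily.

The *cost* of a run is the least $T$ such that $\|W^t-W^*\|\le\varepsilon$ for all $t\ge T$. We write $T_{\rm SMO}(C,\varepsilon)$ for the cost of a run of SMO. We write $T_{\rm MDM}(C,\varepsilon)$ and $T_{\rm GSK}(C,\varepsilon)$ for the suprema of the costs over all runs in $\mathcal A_{C,s^*}$.

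We shall use some standard facts. The primal objective $\frac12\|W\|^2+C\sum_i\max\{0,1-y_i(W\cdot X_i+b)\}$ is minimized by $W^*$ together with a compact interval of *optimal biases* $b$. For any such $b$ and any $\alpha^*$, the numbers $g_i=y_i(W^*\cdot X_i+b)-1$ satisfy

$$g_i>0\ \Rightarrow\ \alpha_i^*=0,\qquad g_i<0\ \Rightarrow\ \alpha^*_i=C.\tag{4}$$

Conversely, if $\alpha\in\mathcal A_C$, $W(\alpha)$ and $b$ satisfy these conditions, they are optimal. On a non-separable sample some $g_i$ is negative.

Comparing primal values with a fixed minimizer of the hinge loss gives $\|W^*\|\le R$, where $R$ does not depend on $C$. Also, $W^*=0$ exactly when a constant classifier minimizes the hinge loss, so this property does not depend on $C$ either. Finally,

$$\|W(\delta)\|\le\tfrac12D\|\delta\|_1\quad\text{whenever}\quad\sum_iy_i\delta_i=0.\tag{5}$$

We call $\delta$ *balanced* if its entries sum to zero on each class.

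## 3 Convergence Rates

For the problem being solved, (1) or (2), let $\hat{\mathcal A}$ be the set of minimizers, $\hat W$ their common weight vector, and $E^t$ the excess of $F(\alpha^t)$ over the minimum. We write $\operatorname{dist}_1$ for the $\ell_1$ distance. The first estimates are the soft margin analogues of those in [1].

**Proposition 1.** *All three algorithms satisfy $\|W^t-\hat W\|^2\le2E^t$. For SMO and MDM we also have $E^t\le\frac12\Delta^t\operatorname{dist}_1(\alpha^t,\hat{\mathcal A})$.*

*Proof.* For $\hat\alpha\in\hat{\mathcal A}$ we have $E^t=\frac12\|W^t-\hat W\|^2+\nabla F(\hat\alpha)\cdot(\alpha^t-\hat\alpha)$, and the last term is nonnegative.

Next put $z_i=y_i(\alpha^t_i-\hat\alpha_i)$. Convexity gives $E^t\le\sum_iG_i^tz_i$. Indices with $z_i>0$ lie in $\mathcal I_U$, those with $z_i<0$ lie in $\mathcal I_L$, and $z$ sums to zero on each group. Hence $\sum_iG^t_iz_i\le\frac12\Delta^t\|z\|_1$. □

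A single clipped step may achieve almost nothing, but a short run of steps cannot.

**Proposition 2.** *If $\Delta^t\ge\tau>0$ in $2N+1$ consecutive iterations of SMO or MDM, these iterations decrease $F$ by at least $\tau^2/(4D^2)$.*

*Proof.* By (3), it suffices to show that $\sum\lambda^t\ge\tau/(2D^2)$ over these iterations. Suppose not. Then every step is clipped, because an unclipped one has $\lambda^t\ge\tau/D^2$.

Let $\bar G$ be the value of $G^t$ at the first of these iterations. Since $W^t$ moves by less than $\tau/(2D)$, each $G^t_i-G^t_j$ differs from $\bar G_i-\bar G_j$ by less than $\tau/2$. Fix a group, and let $m^t$ be the least $\bar G_i$ among its indices that belong to $\mathcal I_L$ at time $t$. A step in this group satisfies

$$\bar G_U>\bar G_L+\tau/2\ge m^t+\tau/2,\qquad \bar G_L<m^t+\tau/2.$$

Only $U$ can enter $\mathcal I_L$, so $m^t$ does not decrease. It follows that an index which has served as $L$ cannot later serve as $U$.

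Thus each $y_i\alpha_i$ first only decreases and then only increases, and it arrives at each end of its interval at most once. Every clipped step causes such an arrival. There are therefore at most $2N$ steps, a contradiction. □

### 3.1 Rate of MDM

We say that (2) has *error constant* $\theta>0$ if

$$\theta\operatorname{dist}_1(\alpha,\hat{\mathcal A})\le\|W(\alpha)-\hat W\|\qquad\text{for all }\alpha\in\mathcal A_{C,s}.\tag{6}$$

Hoffman's lemma [15] states that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints. The constant depends on the constraint matrix, but not on the right-hand sides. Hence there is a $\theta_0>0$, depending only on the sample, such that

$$\theta_0\operatorname{dist}_1\big(\alpha,\{\alpha'\in\mathcal A_{C,s}:W(\alpha')=V\}\big)\le\|W(\alpha)-V\|+|s(\alpha)-s|\tag{7}$$

for all $C$, $s$, $V$ that make this set nonempty and all $\alpha\in\mathcal A_C$. In particular, (6) holds with $\theta=\theta_0$ for every $C$ and $s$.

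**Theorem 1.** *If (6) holds, then every run of MDM in $\mathcal A_{C,s}$ has $\|W^t-\hat W\|^2\le2E^t\le\varepsilon^2$ for*

$$t\ge(2N+1)\Big\lceil\big(2+4D^2/\theta^2\big)\ln(1+sD/\varepsilon)\Big\rceil.\tag{8}$$

*Consequently, every sample has a constant $K$ such that $T_{\rm MDM}(C,\varepsilon)\le K\ln(2+C/\varepsilon)$ for all $C,\varepsilon>0$.*

*Proof.* Proposition 1 and (6) give $E^t\le\Delta^t\sqrt{2E^t}/(2\theta)$, so $\Delta^t\ge\theta\sqrt{2E^t}$. Let $t'=t+2N+1$. If $E^{t'}>0$, Proposition 2 applies with $\tau=\theta\sqrt{2E^{t'}}$. In all cases we get

$$E^t\ge\big(1+\theta^2/(2D^2)\big)E^{t'}.$$

By (5), $E^0\le\frac12\|W^0\|^2\le\frac12s^2D^2$. Now (8) follows from $\ln(1+x)\ge x/(1+x)$. For the last claim, take $\theta=\theta_0$ and $s=s^*\le NC/2$. □

When the model is specified by its reduced hulls, $s$ is part of the input. When only $C$ is given, we can search for it.

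**Corollary 1.** *On a fixed sample, a vector within $\varepsilon$ of $W^*$ can be found without knowledge of $s^*$ in $O(\log^2(2+C/\varepsilon))$ MDM iterations.*

*Proof.* The function $\Phi(s)=\min_{\mathcal A_{C,s}}F$ is convex on $[0,C\min|\mathcal I_\pm|]$. Each point of $\mathcal A_{C,s}$ is at $\ell_1$ distance $2|s-s'|$ from $\mathcal A_{C,s'}$. By (5), $\Phi$ is therefore Lipschitz with constant $2+NCD^2/2$.

Apply ternary search to $\Phi$, using MDM to compute upper estimates with error at most $\varepsilon'$. By convexity, each discarded third raises the minimum of $\Phi$ over the current interval by at most $\varepsilon'$. Take enough rounds, say $k$, that $\Phi$ varies by at most $\varepsilon^2/4$ on the last interval, and put $\varepsilon'=\varepsilon^2/(4k+4)$. One further run in that interval solves (1) with excess at most $\varepsilon^2/2$, and Proposition 1 applies.

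If $C\le4/(ND^2)$, no search is needed. Indeed, raising $s$ as above increases $\frac12\|W\|^2$ at rate at most $NCD^2/2\le2$, so the right endpoint is optimal. Otherwise $k=O(\log(2+C/\varepsilon))$. Each run may stop once $\Delta^t\le\varepsilon'/(NC)$, which certifies its accuracy by Proposition 1. By Theorem 1 and Proposition 2, this happens within $O(\log(2+C/\varepsilon))$ iterations. □

### 3.2 Rate of SMO

SMO has to build up the coefficient sum, which it can do only at a bounded average speed. This limitation is shared by every *decomposition method of size $q$*. By this we mean a method that starts at $0$ and at each iteration minimizes $F$ in $\mathcal A_C$ over at most $q$ coefficients, chosen in any way. Put

$$\rho_q=\inf\Big\{\|W(\delta)\|:\ \sum_iy_i\delta_i=0,\ s(\delta)=1,\ \delta\text{ has at most }q\text{ nonzero entries}\Big\}.$$

Then $\rho_2$ is the least distance between patterns of opposite classes, and $\rho_q>0$ if any $q$ patterns are affinely independent.

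**Proposition 3.** *If $\rho_q>0$, a decomposition method of size $q$ satisfies $s^t\le4t/\rho_q^2$ and $\|W^t\|^2\le16t/\rho_q^2$.*

*Proof.* Let $l_k=\|W^{k+1}-W^k\|$. Exact minimization gives $F(\alpha^k)-F(\alpha^{k+1})\ge l_k^2/2$, so $\sum_{k<t}l_k^2\le-2F(\alpha^t)\le4s^t$. Therefore

$$\rho_qs^t\le\sum_{k<t}l_k\le\sqrt{4ts^t},$$

which is the first bound. The second follows because $F(\alpha^t)\le0$ means $\|W^t\|^2\le4s^t$. □

On a non-separable sample, a common point of the hulls gives an $\alpha\in\mathcal A_{C,C}$ with $W(\alpha)=0$, so $\min F\le-2C$. Since $F(\alpha^t)\ge-2s^t$, every such method needs at least $C\rho_q^2/8$ iterations merely to halve its initial excess. For SMO we can show that the weight vector itself takes order $C$ iterations to settle.

**Theorem 2.** *Let the sample be non-separable with $\rho_2>0$. There is a constant $K$ such that, for all $C>0$ and $0<\varepsilon<1/D$,*

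$$\tfrac14\rho_2^2\,C-\tfrac12\ \le\ T_{\rm SMO}(C,\varepsilon)\ \le\ K\big(C+\ln(2+1/\varepsilon)\big).$$

*Proof.* With $e=W^t-W^*$, the definition of $F$ gives

$$2(s^t-s^*)=W^*\cdot e+\tfrac12\|e\|^2-E^t.$$

Hence $2|s^t-s^*|\le R\sqrt{2E^t}+E^t$. By (7), $\operatorname{dist}_1(\alpha^t,\hat{\mathcal A})\le K_1(\sqrt{E^t}+E^t)$ with $K_1$ independent of $C$. Proposition 1 then yields $\Delta^t\ge\min\{1,\sqrt{E^t}\}/K_1$, and Proposition 2 gives

$$E^t-E^{t'}\ge\frac{\min\{1,E^{t'}\}}{4K_1^2D^2},\qquad t'=t+2N+1.$$

As $E^0\le NC$, the upper bound follows.

For the lower bound let $T=T_{\rm SMO}(C,\varepsilon)$, so that from time $T$ on each step moves $W^t$ by at most $2\varepsilon$. Suppose that $s^T<C-2\varepsilon/\rho_2$, and consider any $t\ge T$ with $s^t\le s^T$. All coefficients are then less than $C-2\varepsilon/\rho_2$. In particular, $\mathcal I_+\subset\mathcal I_L$ and $\mathcal I_-\subset\mathcal I_U$. Because the hulls meet, some $i\in\mathcal I_+$ and $j\in\mathcal I_-$ have $W^t\cdot X_j\ge W^t\cdot X_i$. Thus $\Delta^t\ge2$.

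A step that increases $s^t$ raises one coefficient in each class. If unclipped, it moves $W^t$ by at least $2/D>2\varepsilon$. If clipped, it takes a coefficient up to $C$, and again moves $W^t$ by more than $2\varepsilon$. Neither is possible, so $s^{t+1}\le s^t$.

By induction $\Delta^t\ge2$ for all $t\ge T$. This contradicts Proposition 2, since $F$ is bounded below on $\mathcal A_C$. Hence $s^T\ge C-2\varepsilon/\rho_2$, and Proposition 3 gives $T\ge\rho_2^2C/4-\varepsilon\rho_2/2\ge\rho_2^2C/4-1/2$. □

The same orders in $C$ hold for the second order selection of [10], applied to (1) or, within classes, to (2). There $L$ still minimizes $G_i$ over the part of $\mathcal I_L$ in its group, so Proposition 2 holds for the violation of the selected pair. This violation is at least $\kappa\Delta^t$, where $\kappa D$ is the least nonzero distance between patterns. Moreover, an unclipped step still moves $W^t$ by at least $\Delta^t/D$.

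These estimates also separate the two algorithms in the hard margin setting of [1].

**Corollary 2.** *Let $C=\infty$. Let the positive patterns be $X_1=e_1$ and $X_i=e_i-2e_{i-1}$ for $2\le i\le d$, where the $e_i$ are the unit coordinate vectors, and let $X_{d+1}=0$ be the only negative pattern. For $0<\varepsilon\le1$,*

$$T_{\rm MDM}=O\big(d^3+d^2\log(1/\varepsilon)\big),\qquad T_{\rm SMO}\ge4^{d-3}.$$

*Proof.* Eliminating the bias leaves the constraints $W\cdot X_i\ge2$ for $i\le d$, whose solution of least norm has coordinates $2^{i+1}-2$. Thus $\|W^*\|\ge2^d$ and $s^*=\frac12\|W^*\|^2=O(4^d)$. Since $\rho_2=1$, Proposition 3 gives the bound for SMO.

A balanced $\delta$ has $\delta_{d+1}=0$, and $z=W(\delta)$ has coordinates $z_i=\delta_i-2\delta_{i+1}$, whose sum is $2\delta_1$. Adding the inequalities $2|\delta_{i+1}|\le|\delta_i|+|z_i|$ gives $\|\delta\|_1\le\|z\|_1+2|\delta_1|\le2\sqrt d\,\|z\|$. So (6) holds with $\theta=1/(2\sqrt d)$. As $D^2\le14$, (8) gives the bound for MDM. □

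### 3.3 Rate of GSK

The lower bound for GSK requires general position.

**Proposition 4.** *For fixed labels, almost every choice of patterns has the following properties.*

*(a) Any $d+1$ or fewer patterns are affinely independent.*

*(b) For every $W\ne0$ and $b$, at most $d+1$ patterns satisfy $W\cdot X_i+b=y_i$.*

*(c) If $\beta\in\mathcal A_1$ has $W(\beta)=0$ and some entry equal to $1$, then at least $d+1$ of its entries lie in $(0,1)$.*

*Proof.* Part (a) is standard. For (b), suppose that $d+2$ patterns satisfy the equations. Subtracting one base pattern in each class from the others gives at least $d$ differences orthogonal to $W$. For almost every sample, any $d$ differences formed in this way are linearly independent.

For (c), fix which entries are $0$, which are $1$, and which, at most $d$ in number, are fractional. Let $\beta_k=1$. Given the other patterns, the equations $W(\beta)=0$ and $\sum_iy_i\beta_i=0$ confine $X_k$ to an affine subspace of dimension at most $d-1$. □

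The lower bound below rests on the classical observation that short steps toward vertices remove a wrong coefficient only slowly [19].

**Theorem 3.** *Every sample satisfies $T_{\rm GSK}(C,\varepsilon)\le\lceil4N^2D^2C^2/\varepsilon^2\rceil$. If $d\ge2$ and each class has more than $d$ patterns, then for almost every non-separable sample with $W^*\ne0$ and every fixed $\varepsilon>0$ we have $T_{\rm GSK}(C,\varepsilon)=\Theta(C^2)$ as $C\to\infty$.*

*Proof.* The two quantities compared by GSK add up to at least $W^t\cdot(W^t-W^*)\ge E^t$, so $\Delta^t\ge E^t/2$. Also $\|W(v)-W^t\|\le s^*D$ and $E^t\le(s^*D)^2/2$. Therefore

$$E^t-E^{t+1}\ge\min\Big\{\frac{(\Delta^t)^2}{2(s^*D)^2},\frac{\Delta^t}2\Big\}\ge\frac{(E^t)^2}{8(s^*D)^2}.$$

This implies $E^t\le8(s^*D)^2/t$, and the upper bound follows from $s^*\le NC/2$.

Now assume the properties in Proposition 4. By (a) and (b), the patterns with $g_i=0$ are affinely independent. Together with (4), this makes $\alpha^*$ unique.

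There is a $c>0$ such that, for all large $C$, at least $d+1$ entries of $\alpha^*$ lie in $[cC,(1-c)C]$. Otherwise a limit point of $\alpha^*/C$ would violate (c), because $\|W^*\|\le R$ and some entry of $\alpha^*$ equals $C$. Since $d+1\ge3$, two of these entries belong to one class. This class has more than $d$ patterns, so by (a) it contains an index $j$ with $g_j\ne0$. Thus $\alpha_j^*\in\{0,C\}$.

Put $m=4\varepsilon/\theta_0$. Define $\alpha^0$ by moving $\alpha_j^*$ a distance $m$ into $[0,C]$ and compensating in one of the two entries just found. This is feasible for large $C$, and $E^0\le\bar E:=RmD+m^2D^2/2$.

A target $v$ for this class has at most one entry of the class in $(0,C)$, so $\|v-\alpha^*\|_1\ge cC$. By (6), for large $C$,

$$\|W(v)-W^t\|\ge\theta_0cC-\sqrt{2\bar E}\ge\theta_0cC/2.$$

A step decreases $F$ by at least $\frac12(\lambda^t)^2\|W(v)-W^t\|^2$. The steps in this class therefore satisfy $\sum(\lambda^t)^2\le8\bar E/(\theta_0cC)^2$. By the Cauchy–Schwarz inequality, their sizes add up to at most $1/2$ until time $(\theta_0cC)^2/(32\bar E)$.

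Since $\alpha_j^*$ is an endpoint, each of these steps retains at least a fraction $1-\lambda^t$ of $|\alpha_j^t-\alpha_j^*|$. Steps in the other class leave it unchanged. Until that time, then, $|\alpha^t_j-\alpha_j^*|\ge m/2$, and (6) gives $\|W^t-W^*\|\ge2\varepsilon$. □

### 3.4 Rates on Perturbed Samples

Hoffman's constant can be exponentially bad, so Theorem 1 alone leaves open how large $C$ must be for MDM to win. We first replace it by two geometric quantities.

Suppose that $W^*\ne0$. Take the largest optimal bias, and let $B=\{i:g_i=0\}$. Define

$$\mu=\min_{i\notin B}\frac{|g_i|}{\|W^*\|},\qquad\omega=\min\Big\{\frac{\|W(\delta)\|}{\|\delta\|_1}:\ \delta\ne0\text{ balanced and supported on }B\Big\},$$

where an empty minimum is $\infty$. Thus $\mu$ is the least nonzero distance from a pattern to the margin hyperplane of its class.

**Proposition 5.** *If $W^*\neq 0$ and $\omega>0$, then (6) holds on $\mathcal A_{C,s^*}$ for any $\theta>0$ with $1/\theta\ge2/\mu+(1+D/\mu)/\omega$.*

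*Proof.* For $\alpha\in\mathcal A_{C,s^*}$, the vector $\delta=\alpha-\alpha^*$ is balanced. By (4),

$$W^*\cdot W(\delta)=\sum_i(g_i+1-y_ib)\delta_i=\sum_i|g_i|\,|\delta_i|.$$

Hence $m:=\sum_{i\notin B}|\delta_i|\le\|W(\delta)\|/\mu$.

In each class that meets $B$, move the entries of $\delta$ outside $B$ onto one index of that class in $B$. In a class that misses $B$, set all entries to zero. The resulting $\delta'$ is balanced and supported on $B$, with $\|\delta-\delta'\|_1\le2m$. By (5),

$$\|\delta\|_1\le2m+\|W(\delta')\|/\omega\le2m+(\|W(\delta)\|+Dm)/\omega.\qquad\square$$

From now on, fix the labels, the penalty $C$, and centres $\bar X_i$ with $\|\bar X_i\|\le1$. Let the patterns be independent with $X_i\sim\mathcal N(\bar X_i,\sigma^2I)$, where $0<\sigma\le1$.

**Proposition 6.** *Let $r>0$. Outside an event of probability at most $3d^{3/2}\sqrt N\,r/\sigma$, the sample is separable or has both of the following properties.*

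*(a) For every unit vector $u$, some $i\in\mathcal I_+$ and $j\in\mathcal I_-$ have $u\cdot(X_i-X_j)\le-r$.*

*(b) If $W^*=0$, then (6) holds on $\mathcal A_{C,s^*}$ with $\theta=r/N$.*

*Proof.* Let $\mathcal K$ be a closed convex set and $\xi$ a Gaussian vector with covariance $\sigma_1^2I$. If $\xi\in\mathcal K$ but the ball of radius $r$ around $\xi$ is not contained in $\mathcal K$, then one of the $2d$ points $\xi\pm r\sqrt d\,e_k$ is outside $\mathcal K$. Given the other coordinates, each such possibility confines $\xi_k$ to an interval of length at most $r\sqrt d$. The event therefore has probability at most $d^{3/2}r/\sigma_1$.

For (a), let $\xi$ be the mean of the negative patterns. It has $\sigma_1\ge\sigma/\sqrt N$ and is independent of

$$\mathcal K=\operatorname{conv}\{X_i:i\in\mathcal I_+\}-\operatorname{conv}\{X_j-\xi:j\in\mathcal I_-\}.$$

The difference of the class hulls is $\mathcal K-\xi$. Outside the exceptional event, if it contains $0$ then it contains $-ru$ for every unit $u$, which gives (a).

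For (b), note that $W^*=0$ gives $g_i=y_ib-1$, which is negative on a whole class. Suppose that this class is $\mathcal I_-$; the other case contributes one more exceptional event. Then $s^*=C|\mathcal I_-|$, and $W(\mathcal A_{C,s^*})=C(\mathcal K-\xi)$, where now

$$\mathcal K=\Big\{\sum_{i\in\mathcal I_+}\beta_iX_i:\ 0\le\beta_i\le1,\ \sum_i\beta_i=|\mathcal I_-|\Big\},\qquad\xi=\sum_{j\in\mathcal I_-}X_j.$$

Again $\xi$ is independent of $\mathcal K$, so outside the exceptional event this image contains the ball of radius $Cr$ around $0$. Given $\alpha\in\mathcal A_{C,s^*}$ with $W=W(\alpha)\ne0$, choose $\alpha'\in\mathcal A_{C,s^*}$ with $W(\alpha')=-CrW/\|W\|$. The point

$$\alpha+\frac{\|W\|}{\|W\|+Cr}(\alpha'-\alpha)$$

has weight zero and lies within $\ell_1$ distance $N\|W\|/r$ of $\alpha$. □

The main task is to bound $\mu$ and $\omega$ with no dependence on $C$.

**Proposition 7.** *Let $M\ge1$ and $r,a,w>0$, and put $\ell=\min\{r/4,\sigma/(3M)\}$. Let $\mathcal G$ be the event that the sample is non-separable, $W^*\ne0$, property (a) of Proposition 6 holds, and $\|X_i-\bar X_i\|\le M\sigma$ for all $i$. Then*

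$$\Pr(\mathcal G,\ \mu\le a)\le6N^2a/\ell,\qquad\Pr(\mathcal G,\ \omega\le w/N)\le4N\sqrt{w/\sigma}.$$

*Proof.* The margin hyperplanes depend on all the patterns, so we begin by conditioning on the solution.

*Step 1: conditioning.* Fix a partition $\pi=(B,B_C,B_0)$ of the indices, with $B$ and $B_C$ nonempty. Let $p=(W,b,\alpha)$ range over all $W\ne0$, $b\in\mathbb R$ and $\alpha\in\mathbb R^N$ such that $\alpha_i=C$ on $B_C$, $\alpha_i=0$ on $B_0$, and $\sum_iy_i\alpha_i=0$. Choose $i_0\in B$. As coordinates for $p$ we use $W$, $b$ and the $y_i\alpha_i$ with $i\in B\setminus\{i_0\}$, which makes $d+|B|$ in all. Define

$$\Psi(p,X)=\Big(\sum_i\alpha_iy_iX_i-W,\ \ (W\cdot X_i+b-y_i)_{i\in B}\Big)\in\mathbb R^{d+|B|}.$$

Let $V$ be the matrix with columns $X_i-X_{i_0}$, $i\in B\setminus\{i_0\}$. Subtract equation $i_0$ from the other margin equations and expand the determinant along the column of $b$. This gives

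$$J:=|\det\partial_p\Psi|=\left|\det\begin{pmatrix}-I&V\\V^\top&0\end{pmatrix}\right|=\det(V^\top V),$$

with $J=1$ if $|B|=1$. Up to a constant, $J$ is the squared volume of the simplex spanned by the patterns in $B$.

The map $\Psi$ is smooth, and it is affine in $X$. Its linear part in $X$ is onto, because $W\ne0$ and $B_C\ne\emptyset$. For such a map, the weighted Rice formula [20, Ch. 6] states that every Borel $\varphi\ge0$ satisfies

$$\mathbb E\sum_{p:\ \Psi(p,X)=0,\ J>0}\varphi(p,X)=\int f(p)\,\mathbb E_p[J\varphi(p,X)]\,dp.\tag{9}$$

Here $f(p)$ is the density of $\Psi(p,X)$ at $0$, and $\mathbb E_p$ refers to the Gaussian law conditioned on the linear equations $\Psi(p,X)=0$. In this finite-dimensional setting, (9) is the coarea formula applied to the two projections of the manifold $\{\Psi=0\}$.

Write $g_i=y_i(W\cdot X_i+b)-1$. Call $(p,X)$ *admissible* if $\alpha\in[0,C]^N$, $g_i<0$ on $B_C$, and $g_i>0$ on $B_0$. At an admissible zero of $\Psi$ the conditions (4) hold, so $W=W^*$ and $b$ is an optimal bias.

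By (4), no $g_i$ vanishes in the interior of the interval of optimal biases, since it would change sign there. At each endpoint some $g_i$ vanishes, since otherwise the interval could be extended. An admissible zero thus has one of at most two biases. The bias determines $\pi$, and if $J>0$ it also determines $\alpha$. So there are at most two admissible zeros with $J>0$, over all partitions together. On $\mathcal G$, by Proposition 4(a,b), the solution with the largest bias is almost surely one of them.

Let $\chi$ be the indicator of admissibility, and suppose that a property $H$ of $(\pi,p,X)$ satisfies

$$\mathbb E_p[J\chi\mathbf 1_H]\le\kappa\,\mathbb E_p[J\chi]\qquad\text{for all }\pi,p.\tag{10}$$

Summing (9) over $\pi$, we conclude that the probability that $\mathcal G$ occurs and the solution has property $H$ is at most $2\kappa$.

To verify (10), put $u=W/\|W\|$ and write $X_i=h_iu+Y_i$ with $Y_i\perp u$. The equations $\Psi=0$ become

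$$h_i=\frac{y_i-b}{\|W\|}\ \ (i\in B),\qquad\sum_i\alpha_iy_ih_i=\|W\|,\qquad\sum_i\alpha_iy_iY_i=0.$$

Under $\mathbb E_p$, therefore, $h$ and $Y$ are independent, and each has its original Gaussian density restricted to an affine subspace and normalized. For fixed $p$, the indicator $\chi$ depends only on $h$, and $J$ depends only on $Y$.

*Step 2: the bound on $\mu$.* We may assume that $a<\ell$. Put $z_i=g_i/\|W\|$ and $\bar h_i=u\cdot\bar X_i$. The pair in Proposition 6(a) has $z_i+z_j<-r$. So on $\mathcal G$ some $k\in B_C$ has $z_k\le-r/2$. If also $\mu\le a$, there is an $i\notin B$ with $i\ne k$ such that

$$0<|z_i|\le a,\qquad z_k\le-r/2,\qquad|h_i-\bar h_i|\le M\sigma,\qquad|h_k-\bar h_k|\le M\sigma.\tag{11}$$

Fix $p$, $i$ and $k$, and let $\mathcal H$ be the set of admissible $h$ satisfying (11). Define $v\in\mathbb R^N$ by $v=y_ie_i$ if $i\in B_0$, and by $v=y_ke_k-y_ie_i$ if $i\in B_C$.

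For $h\in\mathcal H$ and $0\le x\le\ell$, the shift $h\mapsto h+xv$ preserves the linear equations. In the first case this is because $\alpha_i=0$, and in the second because $\alpha_i=\alpha_k=C$. The shift increases $|z_i|$ by $x$ and keeps $z_k$ negative, so it also preserves admissibility. It multiplies the density by at least

$$\exp\big(-2xM/\sigma-x^2/\sigma^2\big)\ge e^{-7/9}>1/3.$$

The shifts by $x=0,a,2a,\dots,\lfloor\ell/a\rfloor a$ produce at least $\ell/a$ disjoint copies of $\mathcal H$. Hence $\Pr_p(\mathcal H)\le(3a/\ell)\,\mathbb E_p[\chi]$. Summing over $i,k$ and using the independence of $J$ and $h$, we obtain (10) with $\kappa=3N^2a/\ell$.

*Step 3: the bound on $\omega$.* For each $j\in B$ whose class has another index in $B$, let

$$\Lambda_j=\{X_j-y_jW(\delta):\ \delta\text{ balanced and supported on }B,\ \delta_j=1\}.$$

This affine subspace does not depend on $X_j$. It lies in the affine hull of the other patterns of $B$. It also lies in the hyperplane $\Pi_j=\{X:W\cdot X+b=y_j\}$, because $W\cdot W(\delta)=0$. By considering a largest entry of $\delta$ in absolute value, we see that $\omega\le w/N$ implies $\operatorname{dist}(X_j,\Lambda_j)\le w$ for some $j$.

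Fix such a $j$, some $k\in B_C$, and $p$ with $\alpha\in[0,C]^N$; for other $p$ both sides of (10) vanish. Condition further on all $Y_i$ with $i\ne j,k$. Then $Y_k$ is determined by $Y_j$, and $Y_j$ is an isotropic Gaussian vector in $u^\perp$ with coordinate variance

$$\frac{\sigma^2}{1+\alpha_j^2/C^2}\ge\frac{\sigma^2}2.$$

As a function of $Y_j$, the weight $J$ is a constant times the squared distance from $X_j$ to the affine hull of the other patterns of $B$. It is thus a sum of squares of Gaussian variables. Every Gaussian variable $\xi$ has $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$, so Minkowski's inequality gives $\mathbb EJ^2\le3(\mathbb EJ)^2$ under this conditioning.

If $\Lambda_j=\Pi_j$, then $J$ vanishes identically. Otherwise $\Lambda_j$ is a proper affine subspace of $\Pi_j$, and the event $\operatorname{dist}(X_j,\Lambda_j)\le w$ has conditional probability at most $2w/(\sigma\sqrt\pi)$. By the Cauchy–Schwarz inequality, in both cases

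$$\mathbb E\big[J\,\mathbf 1\{\operatorname{dist}(X_j,\Lambda_j)\le w\}\big]\le2\sqrt{w/\sigma}\ \mathbb EJ.$$

Remove the extra conditioning, sum over $j$, and use the independence of $\chi$ and $Y$. This gives (10) with $\kappa=2N\sqrt{w/\sigma}$. □

Combining these estimates yields the polynomial form of the gap.

**Theorem 4.** *There is a polynomial $P=P(N,d,1/\sigma,1/\eta)$ with the following property. For any labels with both classes nonempty, any centres in the unit ball, any $C>0$ and any $0<\sigma,\eta\le1$, with probability at least $1-\eta$ the perturbed sample is separable or satisfies*

$$T_{\rm MDM}(C,\varepsilon)\le P\ln(2+C/\varepsilon)\quad\text{for all }\varepsilon>0,$$

$$T_{\rm SMO}(C,\varepsilon)\ge C/P-1\quad\text{for all }0<\varepsilon\le1/P.$$

*Proof.* By Markov's inequality, the probability that some $\|X_i-\bar X_i\|$ exceeds $M\sigma$ is at most $Nd/M^2$. Looking at one coordinate of each difference $X_i-X_j$ shows that $\Pr(\rho_2\le w)\le N^2w/\sigma$. Together with Propositions 6 and 7, the exceptional events have total probability at most

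$$\frac{Nd}{M^2}+\frac{3d^{3/2}\sqrt N\,r}{\sigma}+\frac{6N^2a}{\ell}+4N\sqrt{\frac w\sigma}+\frac{N^2w}{\sigma}.$$

Each term is at most $\eta/5$ if we choose

$$M=\sqrt{\frac{5Nd}\eta},\qquad r=\frac{\eta\sigma}{15d^{3/2}\sqrt N},\qquad a=\frac{\eta\ell}{30N^2},\qquad w=\frac{\eta^2\sigma}{400N^2}.$$

Outside these events, a non-separable sample has $D\le4M$ and $\rho_2>w$. By Proposition 6(b) when $W^*=0$, and by Proposition 5 otherwise, it satisfies (6) on $\mathcal A_{C,s^*}$ with

$$\frac1\theta=\max\Big\{\frac Nr,\ \frac2a+\frac Nw\Big(1+\frac{4M}a\Big)\Big\}.$$

Thus $D$, $1/\rho_2$ and $1/\theta$ are bounded by a polynomial in $N$, $d$, $1/\sigma$ and $1/\eta$. The two claims follow from (8) and the lower bound of Theorem 2. □

## 4 Conclusions and Further Work

Although one argument proves the convergence of GSK, MDM and SMO, their iteration bounds on non-separable samples have the orders $C^2$, $\log C$ and $C$. The orders for SMO and GSK are sharp under the hypotheses of Theorems 2 and 3. What distinguishes MDM from SMO is the fixed coefficient sum. SMO must raise this sum to order $C$ at a bounded average speed, while for MDM the objective depends only on $W$, and $C$ enters only through the right-hand sides of the constraints.

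The results on growth in $C$ concern samples that are non-separable in feature space, as commonly happens with linear and other low rank kernels. The SMO lower bound is for the start at zero, so it does not cover warm starts such as the alpha seeding of [14]. The GSK lower bound is for the worst start. Theorem 4 treats MDM at $s=s^*$ for one value of $C$ at a time, and we have not tried to minimize the degree of $P$. It remains open whether a polynomial bound holds for all $s$ simultaneously, which would extend that theorem to the search of Corollary 1 and to the whole regularization path.
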